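# An Exact Uniqueness Criterion for Network Models with Variable Elasticities and Bounded Frictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Allen, Arkolakis, and Li show that a network model with $N$ agents and $H$ types of interactions has a unique equilibrium when a matrix of bounds on its elasticities has spectral radius below one. We replace this test with an exact one. Prescribe for each interaction any set in which its elasticities must lie and, for interactions of gravity form, any positive bound on bilateral frictions. We give a condition on boxes in $\mathbb R^H$, independent of $N$, that holds if and only if every model with these primitives has at most one equilibrium (up to scale, where relevant). For compact sets it also gives existence. When it fails, multiplicity occurs with $2H$ agents, a number that cannot be lowered in general. If the elasticities are sign-balanced and all frictions derive from one cost matrix obeying the triangle inequality, the same condition characterizes uniqueness on that given geography, for all local fundamentals and admissible technologies.

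JEL No. C62, D85, F10, R13

## 1 Introduction

Quantitative models of trade, cities, and social networks let agents differ in whom they interact with and in how strongly they respond. The standard tests for uniqueness of equilibrium use little of this information, and they are often silent when spillovers are strong. Two questions follow. How strong can interactions be, given the frictions between agents, before a second equilibrium becomes possible? And how does the answer change when elasticities vary across agents and with outcomes?

This note studies these questions for the systems of Allen, Arkolakis, and Li (2020, 2024), henceforth AAL:

$$x_{ih}=\sum_{j=1}^N f_{ijh}(x_{j1},\dots,x_{jH}),\qquad i=1,\dots,N,\quad h=1,\dots,H. \tag{1}$$

Here $x_{ih}>0$ is agent $i$'s outcome in interaction $h$. Let $\mathbf A$ be an $H\times H$ matrix of uniform bounds on the absolute elasticities of the $f_{ijh}$. Theorem 1 of AAL (we refer throughout to the 2020 version) gives a unique solution if $\rho(\mathbf A)<1$ and treats two cases with $\rho(\mathbf A)=1$. If $\rho(\mathbf A)>1$, it builds a constant-elasticity example of multiplicity with $2H+1$ agents. AAL close by asking how heterogeneity across agents affects these conclusions.

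Our contribution is a necessary and sufficient condition. We describe a class of models by the set $E_h$ of elasticity vectors allowed in each interaction and by a bound $\Delta_h$, possibly infinite, on its frictions. Every model in the class has at most one equilibrium exactly when no box in $\mathbb R^H$ is *self-sustaining*, in a sense defined below. No test based on these primitives can therefore do better.

The idea is to enclose the log differences between two equilibria in a box and to keep track of its position as well as its size. Each side of the box must lie inside the interval of responses that the box generates. Frictions determine exactly how close it can come to the ends of that interval.

It helps to compare this with two contraction arguments. The first, used by AAL, measures the largest log difference. It permits variable elasticities but ignores frictions. The second measures the spread of log differences, which is Hilbert's projective metric. It captures frictions through the theorem of Birkhoff (1957), but needs a common rescaling of the inputs to rescale all outputs equally. With variable elasticities this fails, since a common shift creates dispersion. Multiplying the two contraction factors gives a false criterion (Remark 2).

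We apply the theorem to spatial, production, and social networks. For a one-equation spatial model with variable increasing returns, we find the exact threshold for uniqueness for all fundamentals, on any trade cost matrix obeying the triangle inequality. In AAL's model of social interactions, their bound $\beta J<1/H$ becomes the exact bound $\beta J\le 1/2$.

The closest earlier results use the second contraction argument. Gautier and Tudisco (2019) combine Birkhoff's theorem with the vector contraction principle of Perov (1964). For constant elasticities, their method gives the sufficiency half of Corollary 1(b) below, with strict inequality. Cao and Wang (2026) develop a projective approach for ray-preserving maps and obtain a geography-dependent sufficient condition for the universal gravity model. Bifulco, Glück, Krebs, and Kukharskyy (2022) allow heterogeneous elasticities under scale invariance and a matching sign pattern. Kucheryavyy, Lyn, and Rodríguez-Clare (2024) analyze two regions. Our criterion needs no homogeneity or sign pattern, allows any number of agents, and comes with a converse.

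Section 2 states a lemma, the main theorem, and a corollary, followed by five remarks. Section 3 contains the applications and Section 4 concludes. Proofs are in the Appendix.

## 2 Main Results

We begin with a refinement of Birkhoff's inequality. The *friction*, or projective diameter, of a positive matrix $K$ is

$$\delta(K)=\max_{i,k,j,l}\ \ln\frac{K_{ij}K_{kl}}{K_{il}K_{kj}}.$$

It is unaffected by rescaling rows and columns, so it reflects bilateral costs and not productivities or amenities.

Let $\Delta\in(0,\infty]$. A set $W\subset\mathbb R$ **sustains** the interval $[u^-,u^+]$ at friction $\Delta$ if there are $w^-,w^+\in W$ with $w^-\le u^-\le u^+\le w^+$ such that, in case $\Delta<\infty$ and $u^-<u^+$,

$$(u^+-w^-)(w^+-u^-)<e^{\Delta}\,(u^--w^-)(w^+-u^+). \tag{2}$$

Inequality (2) forces $w^-<u^-$ and $u^+<w^+$, and says that the cross-ratio of the four points is below $e^\Delta$. It remains true when $w^-$ and $w^+$ move outward. If the inner and outer intervals have half-lengths $r>0$ and $R$, and their centers differ by $\zeta$, it reads $(R+r)^2-\zeta^2<e^\Delta[(R-r)^2-\zeta^2]$. Hence it implies

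$$r<\tanh(\Delta/4)\,R, \tag{3}$$

and it is equivalent to (3) when $\zeta=0$.

The *range* of a vector is the smallest interval containing its entries. Logarithms, exponentials, and absolute values act entrywise.

**Lemma 1.** *Let $P$ be a positive, possibly rectangular, matrix whose rows sum to one. Let $w$ be a vector with set of entries $W$, and let $0<\Delta<\infty$.*

*(a) If $\delta(P)<\Delta$, then $W$ sustains the range of $Pw$ at friction $\Delta$.*

*(b) If $\delta(P)\le\Delta$, then $W$ sustains the range of $\ln(Pe^w)$ at friction $\Delta$.*

*Proof.* See Appendix A.1. □

Part (b) and (3) give Birkhoff's contraction bound. The ingredients of the lemma are classical: the cross-ratio estimate behind that bound, and the expansion of cross-ratios by maps with negative Schwarzian derivative, such as the exponential (de Melo and van Strien, 1993). What matters here is that (2) retains the position $\zeta$, which (3) discards.

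### 2.1 Main Theorem

**Models.** Each $f_{ijh}$ is either identically zero or positive and differentiable on $\mathbb R^H_{++}$. For each $(i,h)$, at least one $f_{ijh}$ is nonzero. Fix nonempty sets $E_h\subset\mathbb R^H$ and numbers $\Delta_h\in(0,\infty]$. The class $\mathcal C(E,\Delta)$ consists of all systems, with any $N$, that satisfy two conditions.

- The elasticity vector $(\partial\ln f_{ijh}/\partial\ln x_{jk})_{k=1}^H$ of each nonzero $f_{ijh}$ always lies in $E_h$.
- If $\Delta_h<\infty$, interaction $h$ has the *gravity form* $f_{ijh}=K_{ijh}\,g_{jh}(x_j)$, where $K_h$ is a positive matrix with $\delta(K_h)\le\Delta_h$. Some $g_{jh}$ may be identically zero.

When $\Delta_h=\infty$, no form is imposed and the network may be sparse.

**Equilibria.** To accommodate nominal variables, fix a *scale space*. This is a subspace $V\subset\mathbb R^H$ such that, for each $v\in V$, the product $a\cdot v$ takes a single value $(Lv)_h$ as $a$ ranges over $E_h$, and $Lv\in V$. An *equilibrium* is a positive $x$ satisfying

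$$\lambda_hx_{ih}=\sum_j f_{ijh}(x_j)\quad\text{for all } i,h,\text{ for some }\lambda\text{ with }\ln\lambda\in V. \tag{4}$$

Two equilibria are identified if $\ln x_i'-\ln x_i$ is the same element of $V$ for all $i$.

The choice $V=\{0\}$ is always allowed, and gives exactly (1) with ordinary uniqueness. A line $V$ can represent the choice of numeraire. With constant elasticities, $V=\mathbb R^H$ gives AAL's column-wise up-to-scale uniqueness.

**Boxes.** A box is a product $B=B_1\times\dots\times B_H$ of compact intervals, which may be points. Write $E_hB=\{a\cdot u: a\in E_h,\ u\in B\}$.

**Definition.** A box $B$, other than a single point of $V$, is **self-sustaining** if there is $v\in V$ such that $E_hB$ sustains $B_h+v_h$ at friction $\Delta_h$ for every $h$. It is *interior* if, in addition, for each $h$ either $E_hB$ is a single point or one can take $w^-<u^-$ and $u^+<w^+$.

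Finally, call $E$ *sign-balanced* if there are signs $\sigma_h\in\{-1,1\}$ with $\sigma_h\sigma_ka_k\ge0$ for all $h,k$ and $a\in E_h$. Nonnegative elasticities are an example.

**Theorem 1.** *Fix $E$, $\Delta$, and a scale space $V$.*

*(i) If no box is self-sustaining, every system in $\mathcal C(E,\Delta)$ has at most one equilibrium. If also every $E_h$ is compact, then:*

- *a. Every system in the class has exactly one equilibrium.*
- *b. If the $f_{ijh}$ are continuously differentiable, and $\delta(K_h)<\Delta_h$ whenever $\Delta_h$ is finite, the damped Newton iteration of Appendix A.2 converges to it geometrically from every starting point.*

*(ii) If some box is self-sustaining, then for every $N\ge2H$ some $N$-agent system in $\mathcal C(E,\Delta)$ has at least two equilibria. Moreover:*

- *a. If the box is interior, all $f_{ijh}$ can be taken positive. In that case one can also take $f_{ijh}=K_{ijh}g_h(x_j)$ with $K_{ijh}>0$, for any prescribed positive differentiable functions $g_h$ whose elasticity vectors range over exactly $E_h$.*
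- *b. For every $H$ there is a choice of $E,\Delta,V$ with a self-sustaining box for which multiplicity requires $N\ge2H$.*

*(iii) Let $E$ be sign-balanced and all $\Delta_h$ finite. Let $G_1,\dots,G_H$ be any given positive $N\times N$ matrices whose frictions are attained at a common pair of agents:*

$$\delta(G_h)=\ln\frac{G_{11h}G_{22h}}{G_{12h}G_{21h}}=\Delta_h\quad\text{for all }h. \tag{5}$$

*If some box is self-sustaining, there are $\gamma_{ih}>0$, $\omega_{jh}\ge0$, and $a_{jh}\in E_h$ such that the system*

$$f_{ijh}(x_j)=\gamma_{ih}\,G_{ijh}\,\omega_{jh}\prod_k x_{jk}^{(a_{jh})_k} \tag{6}$$

*has at least two equilibria. If no single point is self-sustaining, all $\omega_{jh}$ can be taken positive.*

*Proof.* See Appendix A.2. □

Parts (i) and (ii) form the characterization. Part (ii.a) shows that, for interior boxes, multiplicity arises with the modeler's own functional form. Part (iii) shows that, under sign balance and (5), it arises on the modeler's own geography.

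The criterion has a closed form in several cases. Put $\tau_h=\tanh(\Delta_h/4)$, with $\tau_h=1$ if $\Delta_h=\infty$, and $T=\operatorname{diag}(\tau_h)$. A *selection* is an $H\times H$ matrix whose $h$th row lies in $E_h$ for each $h$.

**Corollary 1.**

*(a) Let $V=\{0\}$ and all $\Delta_h=\infty$. No box is self-sustaining if and only if $\rho(|M|)<1$ for every selection $M$. If this holds and the $E_h$ are compact, iterating (1) converges at any rate above $\hat\rho=\max_M\rho(|M|)$.*

*(b) Let $E_h=\{\alpha_h\}$, where $\alpha_h$ is row $h$ of a matrix $\alpha$. Let $V=\mathbb R^H$ and all $\Delta_h<\infty$. No box is self-sustaining if and only if $\rho(T|\alpha|)\le1$.*

*(c) Let $H=1$, $E_1=[a,b]$, $V=\{0\}$, and $\Delta_1<\infty$. No box is self-sustaining if and only if $1\notin[a,b]$ and $\tau_1\max(|a|,|b|)\le1$.*

*(d) Let $V=\{0\}$, and suppose $|M-\alpha|\le S$ for every selection $M$, with $I-\alpha$ invertible. No box is self-sustaining if*

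$$\rho\big(S\,|(I-\alpha)^{-1}|+(|\alpha|+S)\,T\big)<1.$$

*Proof.* See Appendix A.3. □

Parts (c) and (d) cover non-homogeneous systems with $\rho(\mathbf A)$ arbitrarily large, provided frictions are small enough. Neither of the contraction arguments described in the introduction applies to such systems.

### 2.2 Remarks

The first two remarks compare the criterion with spectral tests.

**Remark 1. *(AAL's Theorem as a Special Case)*** If $\mathbf A$ bounds the absolute elasticities, we may choose the $E_h$ so that every selection has $|M|\le\mathbf A$. Theorem 1 and Corollary 1(a) then give AAL's part (i). Under their strict bounds, each selection has $|M|\le\theta\mathbf A$ for some $\theta<1$, which gives their (ii.a). Positive matrices have finite friction, so Corollary 1(b) gives their (ii.b).

If $\rho(|\alpha|)>1$, choose finite $\Delta_h$ with $\rho(T|\alpha|)>1$. The box built in the proof of Corollary 1(b) is interior and has $v=0$, so the two equilibria built in the proof of Theorem 1(ii) both solve (1). This gives their part (iii), with $2H$ agents in place of $2H+1$.

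**Remark 2. *(Position Matters)*** One might guess from Corollary 1(a)–(c) that, with a common friction bound, it suffices that $\tau\hat\rho<1$ and that no single point is self-sustaining. This is false. Take $V=\{0\}$ and

$$E_1=\{(2,1)\},\qquad E_2=\{(s,0):|s|\le 24/25\},\qquad e^{\Delta_1}=e^{\Delta_2}=144/25.$$

Then $\hat\rho=12/5$ and $\tau=7/17$, so $\tau\hat\rho=84/85$. A self-sustaining point $c\ne0$ would need $c_2=-c_1$ and $|c_2|\le\frac{24}{25}|c_1|$, so there is none. Yet $B=[1,5]\times[-4,-2]$ has $E_1B=[-2,8]$ and $E_2B=[-24/5,24/5]$. The two cross-ratios are $49/9$ and $77/17$, both below $144/25$. So $B$ is self-sustaining, and multiplicity occurs.

The next two remarks concern verification of the hypotheses.

**Remark 3. *(Checking the Criterion)*** The unknowns are the center $c$ of the box, its vector of half-lengths $r$, and $v$. These are at most $3H$ numbers, whatever $N$ is. If $E_h$ is finite or a polytope, the extremes of $E_hB$ are $a^\pm\cdot c\pm|a^\pm|\cdot r$ for some vertices $a^\pm$. Once the vertices are fixed, these are linear in $(c,r)$. In the notation of (3), sustaining a nondegenerate interval at finite friction is the second-order cone inequality

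$$\sqrt{\zeta^2+r^2/\sinh^2(\Delta/2)}<R-r\coth(\Delta/2).$$

The criterion thus reduces to finitely many convex feasibility problems. Their number may grow exponentially with $H$. For single points and interval bounds, the question is the regularity of an interval matrix, as in Rohn (1989).

**Remark 4. *(Given Geographies)*** Let $G_{ijh}=e^{-\kappa_hd_{ij}}$, where $\kappa_h>0$, $d_{ii}=0$, and the possibly asymmetric costs $d_{ij}\ge0$ obey the triangle inequality and are not all zero. Then

$$d_{il}-d_{kl}+d_{kj}-d_{ij}\le d_{ik}+d_{ki},$$

with equality at $j=i$, $l=k$. So (5) holds for the pair with the costliest round trip.

Sign balance cannot be dropped from part (iii). Take $H=1$, $N=2$, $V=\mathbb R$, and a constant elasticity below $-1/\tau_1$. Some box is self-sustaining. But under (5), equilibrium equates $x_1/x_2$ to a nonincreasing function of itself, so it is unique.

**Remark 5. *(Scope)*** Theorem 1 characterizes uniqueness over a class of models. A particular calibration may have one equilibrium even though its class contains a model with several. Likewise, the examples in parts (ii) and (iii) need not respect further restrictions that tie the coefficients of different interactions together. Where $V\ne\{0\}$, existence refers to (4); concluding that $\lambda=1$ requires an additional argument, such as Walras' law.

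## 3 Applications

### 3.1 Spatial Networks

Consider the market access equation

$$x_i=\gamma_i\sum_j t_{ij}^{-\theta}g_j(x_j).$$

Here $\theta>0$, and the trade costs $t_{ij}\ge1$ satisfy $t_{ii}=1$ and $t_{il}\le t_{ik}t_{kl}$. With a common power function, this is the form to which the model of Allen and Arkolakis (2014) reduces under symmetric costs. We let the elasticity of $g_j>0$ vary with the location and its size within $[a,b]$, where $1<a\le b$. AAL's sufficient conditions then fail.

Let $\phi=\min_{i,j}(t_{ij}t_{ji})^{-\theta/2}$, and assume $\phi<1$. By Remark 4, the friction is $-2\ln\phi$, so $\tau=(1-\phi)/(1+\phi)$. Theorem 1 and Corollary 1(c) show that, for the given trade costs, there is exactly one equilibrium for all $\gamma_i>0$ and all such $g_j$ if and only if

$$b\le\frac{1+\phi}{1-\phi}.$$

The threshold depends on geography only through the least integrated pair of locations.

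### 3.2 Production Networks

Let $N$ regions trade in $H$ sectors with trade elasticities $\theta_h>0$, and let $x_{ih}$ be a sectoral price index raised to the power $-\theta_h$. At given wages, prices solve (1) with elasticities $\theta_hs_k/\theta_k$, where $s_k\ge0$ is the supplier's cost share of input $k$. Let these shares vary with the region, sector, and prices, subject to $\sum_ks_k\le\bar s<1$.

Every selection satisfies $M\theta\le\bar s\theta$, so $\hat\rho\le\bar s$ and prices are unique. This conclusion is familiar. It shows what is lost by bounding entries separately: if every input has share $\bar s$ in every sector in some region, then $\rho(\mathbf A)=H\bar s$.

### 3.3 Social Networks

AAL extend the model of Brock and Durlauf (2001) to $H\ge2$ actions. With $b=\beta J>0$ denoting the strength of social spillovers and $\eta\ne0$, their system is

$$x_{ih}=\sum_{j\ne i}K_{ijh}\,\mu_h(x_j)^\eta,\qquad \mu_h(x)=\frac{x_h^{b/\eta}}{\sum_kx_k^{b/\eta}}.$$

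The $\mu_h$ are choice probabilities, and $K_{ijh}\ge0$ combines tastes and network weights. They obtain uniqueness for $b<1/H$. We claim that there is at most one equilibrium for all tastes and networks if and only if $b\le1/2$.

The set $E_h$ consists of the vectors $b(\mathbf e_h-\mu)$, with $\mu$ in the open simplex. Each has absolute sum $2b(1-\mu_h)<2b$. Corollary 1(a) therefore gives sufficiency.

If $b>1/2$, take the point $B=\{\mathbf e_1-\mathbf e_2\}$. Then $E_1B=(0,2b)$, $E_2B=(-2b,0)$, and $E_hB=(-b,b)$ for $h>2$. So $B$ is an interior self-sustaining box, and Theorem 1(ii.a) gives two equilibria with this functional form. To remove self-links, take two copies of the population and direct each agent's links to the other copy. The two equilibria have different choice probabilities, since these determine $x$.

## 4 Conclusion

For classes of network models described by elasticity sets and friction bounds, uniqueness is equivalent to the absence of a self-sustaining box. AAL's spectral test and the Birkhoff test for constant elasticities follow as special cases. Under sign balance, the criterion is also exact on each given geography generated by one cost matrix obeying the triangle inequality. Without sign balance, the threshold for a given geography can depend on more than its friction, and we leave its determination open.

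## A Appendix

### A.1 Proof of Lemma 1

Let $[w^-,w^+]$ be the range of $w$, and let $[u^-,u^+]$ be the range in question. In both parts $w^-\le u^-\le u^+\le w^+$, so we may assume $u^-<u^+$. Then $w$ is not constant, and positivity of $P$ gives $w^-<u^-$ and $u^+<w^+$.

**Part (a).** Let rows $p$ and $q$ of $P$ give $u^+$ and $u^-$. Then

$$u^+-w^-=\sum_jp_j(w_j-w^-)\le\max_j\frac{p_j}{q_j}\,(u^--w^-),$$

and similarly $w^+-u^-\le\max_l(q_l/p_l)\,(w^+-u^+)$. Multiplying,

$$\frac{(u^+-w^-)(w^+-u^-)}{(u^--w^-)(w^+-u^+)}\le e^{\delta(P)}. \tag{7}$$

This gives (2) when $\delta(P)<\Delta$.

**Part (b).** Apply (7) to the vector $e^w$. Put $s=u^--w^-$, $t=w^+-u^+$, and $d=u^+-u^-$. Since $e^a-e^b=2e^{(a+b)/2}\sinh\frac{a-b}2$, we obtain

$$e^{\delta(P)}\ge\frac{\sinh\frac{s+d}2\,\sinh\frac{t+d}2}{\sinh\frac s2\,\sinh\frac t2}>\frac{(s+d)(t+d)}{st}.$$

The last step holds because $\sinh(z)/z$ is strictly increasing for $z>0$. This gives (2) when $\delta(P)\le\Delta$. □

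### A.2 Proof of Theorem 1

Let $y=\ln x$ and $F_{ih}(y)=\ln\sum_jf_{ijh}(e^{y_j})$. Write $\mathbf 1v$ for the matrix whose rows all equal $v$. Let $Y=\mathbb R^{N\times H}/\mathbf 1V$, normed by identifying it with the orthogonal complement of $\mathbf 1V$. For $v\in V$ we have $F(y+\mathbf 1v)=F(y)+\mathbf 1Lv$. Hence

$$Z(y)=y-F(y)$$

defines a continuous map $Y\to Y$, whose zeros are the equilibria.

Given $y$ and $y'$, put $u=y'-y$. Let $B(u)$ be the smallest box containing the rows $u_1,\dots,u_N$. It is a single point of $V$ exactly when $u=0$ in $Y$. With shares $P_{ijh}=f_{ijh}(x_j)/\sum_lf_{ilh}(x_l)$,

$$F_{ih}(y')-F_{ih}(y)=\ln\sum_jP_{ijh}e^{w_{ijh}},\qquad w_{ijh}=\ln\frac{f_{ijh}(x_j')}{f_{ijh}(x_j)}, \tag{8}$$

where the sum runs over nonzero $f_{ijh}$. By the mean value theorem, $w_{ijh}=a\cdot u_j$ for some $a\in E_h$, so $w_{ijh}\in E_hB(u)$.

If $\Delta_h<\infty$, then $w_{ijh}$ does not depend on $i$. Moreover, the nonzero columns of $P_h$ form a positive matrix with friction at most $\delta(K_h)$.

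**Part (i).** We show that $Z$ is injective. If $Z(y')=Z(y)$, then $F(y')-F(y)=u+\mathbf 1v$ for some $v\in V$. The range over $i$ of (8) is therefore $B(u)_h+v_h$. The set $E_hB(u)$ sustains this interval. For finite $\Delta_h$ this is Lemma 1(b). For $\Delta_h=\infty$ it holds because (8) lies between the least and greatest $w_{ijh}$. As no box is self-sustaining, $u=0$ in $Y$.

**Part (i.a).** We show that $Z$ is proper. Otherwise there are $y^n\perp\mathbf 1V$ with $t_n=\|y^n\|\to\infty$ and

$$F(y^n)-F(0)=y^n+\mathbf 1v^n+O(1),\qquad v^n\in V.$$

By (8) and compactness of the $E_h$, $F$ is Lipschitz, so $v^n/t_n$ is bounded. Pass to a subsequence with $y^n/t_n\to u$ and $v^n/t_n\to v$. Then $u\ne0$ in $Y$. Divide (8), for the pair $0$ and $y^n$, by $t_n$ and take limits:

$$\min_{a\in E_h,\,j}a\cdot u_j\ \le\ u_{ih}+v_h\ \le\ \max_{a\in E_h,\,j}a\cdot u_j.$$

Suppose $\Delta_h<\infty$. Any two rows of $P_h$ sum to one, so their smallest entrywise ratio is at most one and their largest is at most $e^{\Delta_h}$. The values of (8) thus differ across $i$ by at most $\Delta_h$. In the limit $B(u)_h$ is a point, and (2) is not required.

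It follows that $B(u)$ is self-sustaining, a contradiction. So $Z$ is proper and its image is closed. By invariance of domain, a continuous injection of $Y$ into itself has open image (Deimling, 1985, Chapter 1). Hence $Z$ is onto and has a zero.

**Part (i.b).** If $Z'(y)u=0$ in $Y$, then for some $v\in V$,

$$u_{ih}+v_h=\sum_jP_{ijh}\,(a_{ijh}\cdot u_j),$$

where $a_{ijh}\in E_h$ is the elasticity vector at $y$. For finite $\Delta_h$ this vector does not depend on $i$. The argument of part (i), with Lemma 1(a) in place of 1(b), gives $u=0$. So $Z'(y)$ is invertible everywhere.

The iteration is the usual damped Newton method. Set $d=-Z'(y)^{-1}Z(y)$ and move to $y+sd$, where $s$ is the largest of $1,\frac12,\frac14,\dots$ satisfying

$$\|Z(y+sd)\|\le(1-s/2)\|Z(y)\|.$$

By properness, $\Omega=\{y:\|Z(y)\|\le\|Z(y^0)\|\}$ is compact. Choose $C$ with $\|Z'(y)^{-1}\|\le C$ on $\Omega$. Choose $\epsilon>0$ with $\|Z'(y+z)-Z'(y)\|\le1/(2C)$ for $y\in\Omega$ and $\|z\|\le\epsilon$. Whenever $s\|d\|\le\epsilon$,

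$$\|Z(y+sd)\|\le(1-s)\|Z(y)\|+\frac{s\|d\|}{2C}\le(1-s/2)\|Z(y)\|.$$

Since $\|d\|\le C\|Z(y^0)\|$, the accepted values of $s$ are bounded away from zero. The residuals therefore decay geometrically, and so do the steps, as $\|d\|\le C\|Z(y)\|$. The iterates converge geometrically to the zero of $Z$.

**Parts (ii) and (ii.a).** Let $B$ be self-sustaining with shift $v$, and write $B_h+v_h=[u_h^-,u_h^+]$. Write the sustaining values as $w_h^\pm=a^{h\pm}\cdot b^{h\pm}$, with $a^{h\pm}\in E_h$ and $b^{h\pm}\in B$. Choose them strictly outside $[u_h^-,u_h^+]$ whenever possible.

Label $2H$ distinct agents $(h,+)$ and $(h,-)$. Give agent $j=(h,\pm)$ the vector $b_j=b^{h\pm}$, and give each remaining agent any $b_j\in B$. Choose functions $g_{jh}$ and a positive $x$ in one of two ways.

- In general, let $x_{jk}=1$. Let $g_{jh}$ be the power function with exponent vector $a^{h\pm}$ if $j=(h,\pm)$, and with any exponent vector in $E_h$ otherwise.
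- For prescribed $g_h$ in (ii.a), let $g_{jh}=g_h$. For $j=(h,\pm)$, let $x_j$ be a point where $g_h$ has elasticity vector $a^{h\pm}$. The other $x_j$ are arbitrary.

For small $t>0$ define

$$x'_{jk}=x_{jk}e^{tb_{jk}},\qquad z_{jh}=\frac{g_{jh}(x_j')}{g_{jh}(x_j)},\qquad \xi_{ih}=e^{t(b_{ih}+v_h)}.$$

For each $h$ we construct a row-stochastic matrix $P_h$ with $P_hz_{\cdot h}=\xi_{\cdot h}$. Let $z^\pm$ be the value of $z_{jh}$ at $j=(h,\pm)$.

*Case 1: $w_h^-<u_h^-$ and $u_h^+<w_h^+$.* We have $z^\pm=1+tw_h^\pm+o(t)$. So for small $t$,

$$z^-<e^{tu_h^-}\le e^{tu_h^+}<z^+.$$

The cross-ratio of these four numbers tends to that of $w_h^-,u_h^-,u_h^+,w_h^+$. The latter is below $e^{\Delta_h}$ (it equals one if $u_h^-=u_h^+$). Fix $t$ small enough that the ordering and the bound hold for all $h$ in this case.

Choose positive probability vectors $\pi^\pm$ so close to the point masses at $(h,\pm)$ that both statements remain true with $\tilde z^\pm=\pi^\pm\cdot z_{\cdot h}$ in place of $z^\pm$. Let row $i$ of $P_h$ be

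$$p_i\pi^++(1-p_i)\pi^-,\qquad p_i=\frac{\xi_{ih}-\tilde z^-}{\tilde z^+-\tilde z^-}\in(0,1).$$

Then $P_h$ is positive and $P_hz_{\cdot h}=\xi_{\cdot h}$. Each ratio $P_{ijh}/P_{kjh}$ lies between $p_i/p_k$ and $(1-p_i)/(1-p_k)$. Since $\xi_{ih}\in[e^{tu_h^-},e^{tu_h^+}]$,

$$e^{\delta(P_h)}\le\max_{i,k}\frac{p_i(1-p_k)}{p_k(1-p_i)}<e^{\Delta_h}.$$

*Case 2: $E_hB$ is a single point $w$.* Then $\xi_{ih}=e^{tw}$ for all $i$, and the mean value theorem gives $z_{jh}=e^{tw}$ for all $j$. Take $P_{ijh}=1/N$.

*Case 3: neither holds.* This case does not arise for interior boxes, so we are using power functions and $z^\pm=e^{tw_h^\pm}$. If $\Delta_h=\infty$, write each $\xi_{ih}$ as a convex combination of $z^-$ and $z^+$, and use these weights as row $i$. If $\Delta_h<\infty$, then $u_h^-=u_h^+$, and this number equals $w_h^-$ or $w_h^+$. Let every row put all its weight on the corresponding agent. This gives the gravity form with a single nonzero $g_{jh}$.

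Now define

$$f_{ijh}(\cdot)=\frac{x_{ih}P_{ijh}}{g_{jh}(x_j)}\,g_{jh}(\cdot).$$

This system is in $\mathcal C(E,\Delta)$, and all $f_{ijh}$ are positive if $B$ is interior. It satisfies (4) at $x$ with $\lambda=1$, and at $x'$ with $\lambda=e^{tv}$.

The two equilibria are distinct. If $B$ is a point, that point is not in $V$. Otherwise some $h$ has $w_h^-<w_h^+$. If all $b_j$ equalled one vector $v^0\in V$, both numbers would equal $(Lv^0)_h$, which is impossible.

**Part (ii.b).** Let $s_{hk}=1$ for $k\le h$ and $s_{hk}=-1$ otherwise. The $2H$ sign vectors $\pm s_h$ are distinct. Take $V=\mathbb R^H$ and constant elasticities

$$\alpha_{hk}=(1+\epsilon)s_{hk}/H,\qquad \epsilon=1/(4H^2).$$

Since $\rho(|\alpha|)=1+\epsilon$, Corollary 1(b) gives a self-sustaining box for large finite $\Delta_h$.

Let $u$ be the log difference of two distinct equilibria, and let $B(u)$ have center $c$ and half-lengths $r\ne0$. Let $j_h^+$ maximize and $j_h^-$ minimize $\alpha_h\cdot u_j$. By (8),

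$$2r_h\le\frac{1+\epsilon}H\sum_ks_{hk}\big(u_{j_h^+k}-u_{j_h^-k}\big). \tag{9}$$

These inequalities are homogeneous in $u$, so normalize $\sum_kr_k=H$. Then (9) gives $r_h\le1+\epsilon$ for all $h$. Hence $r_h\ge m=1-(H-1)\epsilon$ for all $h$.

Suppose $\pm s_{hk}(u_{j_h^\pm k}-c_k)\le0$ for some $h$, $k$, and choice of sign. The sum in (9) is then at most $2H-m$, so $m(2+1/H)\le2+2\epsilon$. But

$$m(2+1/H)\ge2+1/H-(2H-1)\epsilon>2+2\epsilon,$$

a contradiction. Thus $u_{j_h^\pm}-c$ has the strict sign pattern $\pm s_h$. The $2H$ agents $j_h^\pm$ are therefore distinct.

**Part (iii).** *Step 1: reduction to two agents.* Let $B$ be self-sustaining, with center $c$, half-lengths $r$, and shift $v$. Define opposite corners by $b_{1k}=c_k+\sigma_kr_k$ and $b_{2k}=c_k-\sigma_kr_k$. By sign balance, for every $a\in E_h$ the function $\sigma_h\,a\cdot u$ is maximized over $B$ at $b_1$ and minimized at $b_2$.

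Moving the sustaining values outward, we may take them to be $a_{1h}\cdot b_1$ and $a_{2h}\cdot b_2$, with $a_{1h},a_{2h}\in E_h$. The first is the upper value if $\sigma_h=1$ and the lower value if $\sigma_h=-1$. Hence

$$b_{ih}+v_h=p^*_{ih}\,a_{1h}\cdot b_1+(1-p^*_{ih})\,a_{2h}\cdot b_2,\qquad i=1,2, \tag{10}$$

for some $p_h^*=(p_{1h}^*,p_{2h}^*)$ in

$$\Lambda_h=\{(p_1,p_2):\ 0\le p_2\le p_1\le1,\ \ p_1(1-p_2)\le e^{\Delta_h}p_2(1-p_1)\}.$$

If $r_h>0$, then (2) puts $p_h^*$ in the interior of $\Lambda_h$. If $r_h=0$, we take $p^*_{1h}=p^*_{2h}$.

The set $\Lambda_h$ is the convex hull of the concave arc

$$\Gamma_h:\quad p_1=\frac{e^{\Delta_h}p_2}{1+(e^{\Delta_h}-1)p_2},\qquad 0\le p_2\le1,$$

whose endpoints are $(0,0)$ and $(1,1)$.

*Step 2: a determinant.* On $Y_2=\mathbb R^{2\times H}/\mathbf 1V$, define the linear map $J(p)$ by

$$(J(p)u)_{ih}=u_{ih}-a_{2h}\cdot u_2-p_{ih}\,(a_{1h}\cdot u_1-a_{2h}\cdot u_2).$$

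Let $D(p)=\det J(p)$. The vector $(b_1,b_2)$ is nonzero in $Y_2$, so (10) gives $D(p^*)=0$.

The functional $a_{1h}\cdot u_1-a_{2h}\cdot u_2$ vanishes on $\mathbf 1V$. The pair $p_h$ enters $J(p)$ only through a rank-one term with this fixed functional. Therefore $D$ is affine in the pair $p_h$ when the other pairs are held fixed.

Choose any $a_{jh}\in E_h$ for $j>2$. Let $Z_\omega$ be the map $Z$ of system (6) with all $\gamma_{ih}=1$, where each $\omega_{\cdot h}$ is a probability vector. Suppose these vectors are supported on agents 1 and 2. Then $Z_\omega'(0)$ is the identity on $\{u:u_1=u_2=0\}$ and induces $J(p)$ on the quotient $Y_2$, where

$$p_{ih}=\frac{G_{i1h}\omega_{1h}}{G_{i1h}\omega_{1h}+G_{i2h}\omega_{2h}},\qquad i=1,2.$$

So $\det Z'_\omega(0)=D(p)$. By (5), $p_h$ traces out $\Gamma_h$ as $\omega_{1h}$ runs from 0 to 1.

*Step 3: some $Z_\omega$ is not injective.* Suppose first that $D$ takes both positive and negative values on $\prod_h\Lambda_h$. Being affine in each pair, it does so on $\prod_h\Gamma_h$. By continuity there are strictly positive $\omega^0$ and $\omega^1$ at which $\det Z'_\omega(0)$ has opposite signs.

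If $Z_\omega$ were injective along the segment joining them, $Z_\omega-Z_\omega(0)$ would vanish only at the origin. Its Brouwer degree on the unit ball would then be constant along the segment. At each endpoint this degree is the sign of $\det Z_\omega'(0)$ (Deimling, 1985, Chapter 1), a contradiction. So $Z_\omega$ fails to be injective for some strictly positive $\omega$.

Suppose instead that $D$ does not change sign on $\prod_h\Lambda_h$. An affine function of one sign on $\Lambda_h$ that vanishes at an interior point, or at a point with $p_1=p_2$, also vanishes at $(0,0)$ or $(1,1)$. Starting from $p^*$ and changing one pair at a time, we reach a zero of $D$ at which every pair is $(0,0)$ or $(1,1)$. A nonzero kernel vector there satisfies

$$u_{ih}+v'_h=a_{j(h)h}\cdot u_{j(h)},\qquad i=1,2,$$

for some $v'\in V$ and indices $j(h)\in\{1,2\}$. Thus $u_1=u_2=c'\notin V$, and the single point $c'$ is self-sustaining. Concentrating $\omega_{\cdot h}$ on agent $j(h)$ gives $Z_\omega(\mathbf 1c')=Z_\omega(0)$. This is the only case in which zero weights are used.

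*Step 4: two equilibria.* Let $Z_\omega(y)=Z_\omega(y')$ with $y\ne y'$ in $Y$. Set $\ln\gamma_{ih}=y_{ih}-F_{ih}(y)$, where $F$ belongs to the system with $\gamma=1$. This subtracts the constant $Z_\omega(y)$ from $Z_\omega$, so both $y$ and $y'$ become equilibria. □

### A.3 Proof of Corollary 1

We use two facts from Perron–Frobenius theory about a nonnegative matrix $Q$. It has a nonnegative eigenvector for $\rho(Q)$. And if $Qd\ge\theta d$ with $d\ge0$ and $d\ne0$, then $\rho(Q)\ge\theta$. Throughout, $B$ has center $c$ and half-lengths $r$.

**Part (a).** If $B$ is self-sustaining, put $d=|c|+r\ne0$. Each $E_hB$ has an element of absolute value at least $d_h$, so $|a|\cdot d\ge d_h$ for some $a\in E_h$. These vectors form a selection with $\rho(|M|)\ge1$. Conversely, if $\rho(|M|)\ge1$ with eigenvector $d\ge0$, then $\prod_h[-d_h,d_h]$ is self-sustaining.

For convergence, we use a row-exchange argument of the kind known for matrix families with independent rows (see Blondel and Nesterov, 2009). Fix $\theta\in(\hat\rho,1)$, and let $\iota$ be the vector of ones. Choose a selection that maximizes the sum of the entries of $d=(\theta I-|M|)^{-1}\iota>0$.

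Suppose some $a\in E_h$ had $|a|\cdot d>\theta d_h-1$. Replacing row $h$ by $a$ would give a selection $M'$ with $(\theta I-|M'|)d=\iota-\epsilon\mathbf e_h$ for some $\epsilon>0$. Then

$$(\theta I-|M'|)^{-1}\iota=d+\epsilon(\theta I-|M'|)^{-1}\mathbf e_h$$

would have a larger sum, a contradiction. Hence $|a|\cdot d\le\theta d_h$ for all $a\in E_h$. By (8), $F$ contracts the norm $\max_{i,h}|u_{ih}|/d_h$ by the factor $\theta$.

**Part (b).** The interval $E_hB$ has half-length $(|\alpha|r)_h$. Since $V=\mathbb R^H$, a self-sustaining box has $r\ne0$. By (3), $r_h<(T|\alpha|r)_h$ whenever $r_h>0$, so $\rho(T|\alpha|)>1$.

Conversely, let $T|\alpha|r=\rho r$ with $\rho>1$, $r\ge0$, and $r\ne0$. Take $c=v=0$. If $r_h>0$, then (3) holds for concentric intervals, so (2) holds. If $r_h=0$, then $E_hB=\{0\}$. The box is self-sustaining and interior.

**Part (c).** Let $m=\max(|a|,|b|)$. If $1\in[a,b]$, the point $1$ is self-sustaining. If $\tau_1m>1$, the interval $[-1,1]$ is.

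Conversely, suppose $1\notin[a,b]$ and $B=[u^-,u^+]$ is self-sustaining. Replacing $B$ by $-B$ if necessary, assume $u^+\ge|u^-|$, so that $u^+>0$.

If $a>1$, then $u^->0$ would give $\min E_1B=au^->u^-$, which is impossible. So $0\in B$ and $E_1B\subset bB$.

If $b<1$, choose $s\in[a,b]$ and $u\in B$ with $su\ge u^+$. Since $|u|\le u^+$, we must have $s\le-1$ and $u<0$. Hence $a\le-1$, $u^-<0$, and $au^-\ge u^+$. It follows that $0\in B\subset aB$, and so $E_1B\subset aB$.

In both cases $r>0$ and $E_1B$ lies in an interval of half-length at most $mr$. By (3), $\tau_1m>1$.

**Part (d).** Put $R=S|c|+(|\alpha|+S)r$. Every element of $E_hB$ is within $R_h$ of $(\alpha c)_h$. If $B$ is self-sustaining, then $|(I-\alpha)c|\le R$. Also $r\le TR$, by (3) when $\Delta_h$ is finite and by containment otherwise. Therefore

$$R\le\big(S|(I-\alpha)^{-1}|+(|\alpha|+S)T\big)R.$$

The spectral condition forces $R=0$. Then $c=r=0$, so $B=\{0\}$, which is not self-sustaining by definition. □
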